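# Sharp Recovery Guarantees for Laplacian-Based Feature Partitioning with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data often consist of several groups of features, each with its own low-dimensional geometry. Peterfreund, Lindenbaum, Kluger and Landa proposed to find these groups by minimizing a graph smoothness score. For two groups, they showed that the minimizer of a limiting form of the score tends to the true partition as the bandwidth $\epsilon$ tends to zero. We analyze the global minimizers of the empirical score, for any number of groups, and determine which features they misassign. The misassigned fraction is $O_P(\epsilon^{n_*/2})$, where $n_*\ge2$ is the smallest affine dimension of a group-specific manifold, and we compute the leading constant. When this constant is positive, all $D$ features are recovered with high probability if and only if $D\epsilon^{n_*/2}\to0$. In the critical window, the number of errors is asymptotically Poisson. The required sample size depends only on the largest intrinsic dimension of a single group.

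## 1 Introduction

Data driven by several latent processes can have an intrinsic dimension too large for one embedding to be informative. When different features respond to different processes, one can partition the features and embed each group separately. Peterfreund et al. (2025) do this by learning one graph per group and minimizing a sum of Laplacian scores (He et al., 2005).

Their analysis concerns an entropy-regularized objective and has two parts. (Theorem and problem numbers refer to the manuscript version of their paper.) Their Theorem 1 computes the limit of the objective as the number of features $D$ and the number of samples $N$ grow. It applies to a partition that is chosen independently of the data and places at least a $\sqrt\epsilon$ fraction of every true block in every group. Their Theorem 2 shows, for $K=2$ groups, that the minimizer of the limiting formula tends to the truth as $\epsilon\to0$.

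These results leave open the case $K>2$. They also leave open the behavior of the empirical minimizer, which depends on the data and can select atypical features. We resolve both questions in the same data model. Our contributions are as follows.

1. For every $K\ge2$, we show that all global minimizers of the empirical objective obey an explicit feature-by-feature assignment rule (Theorem 1). The parameters $N$, $D$ and $\epsilon$ vary jointly, and no relation between $N$ and $D$ is needed.
2. We derive the asymptotic law of the number of errors and the threshold for exact recovery (Theorem 2). The error fraction is always $O_P(\epsilon)$, so the minimizer lies outside the region covered by the earlier limiting formula.
3. We show that a lower bound on the group sizes is needed, and that ours has the best exponent valid for all models (Proposition 2).
4. We prove consistency of the perplexity-constrained objective, which is the one used in practice, under a dimension condition that always holds for $K=2$ (Theorem 3).

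**Related work.** Bunea et al. (2020) obtain exact recovery for variable clustering in covariance block models. Chen et al. (2026) group features by the sample clusterings they induce in mixture models, and show that an oracle solution is a local optimizer of their criterion. Lifshitz et al. (2025) learn feature groups through Laplacian smoothness and evaluate the method empirically. These works treat different objectives. To our knowledge, the two theorems described above are the strongest previous guarantees for the objective studied here.

## 2 Setup

### 2.1 Data model

Fix $K\ge2$. For $s=0,\dots,K$, let $\mathcal M_s\subset\mathbb R^{n_s}$ be a compact smooth submanifold without boundary, of dimension $d_s$, with a continuous positive probability density $f_s$. The manifold $\mathcal M_0$ is shared by all groups. All dimensions are positive, except that $\mathcal M_0$ may be a single point, with $d_0=n_0=0$.

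The latent samples $x_i=(x_i^{(0)},\dots,x_i^{(K)})\in\mathbb R^n$, where $n=\sum_s n_s$, are drawn independently from the product law $\mu$. The features are split into true blocks $B_1,\dots,B_K$ of sizes $D_1,\dots,D_K$. For $\ell\in B_s$ we observe

$$(y_i)_\ell=D_s^{-1/2}\big(\langle u_\ell,x_i^{(s)}\rangle+\langle w_\ell,x_i^{(0)}\rangle\big),\qquad i=1,\dots,N.$$

The loadings $u_\ell,w_\ell$ are independent standard Gaussian vectors, independent of the latent samples.

Only differences of samples enter the objectives. By rotation invariance of the loadings, we may therefore take $n_s$ to be the dimension of the affine hull of $\mathcal M_s$. Then $\Sigma_s=\operatorname{Cov}(x^{(s)})$ is positive definite, and $n_s\ge d_s+1$ for $s\ge1$. With extrema taken over $s\in[K]=\{1,\dots,K\}$, put

$$\delta_s=d_0+d_s,\qquad \delta^*=\max_s\delta_s,\qquad d_*=\min_sd_s,\qquad n_*=\min_sn_s.$$

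Throughout, the manifolds and densities are fixed, $N,D\to\infty$, and $D_s/D\to\beta_s>0$.

### 2.2 The optimization problems

For $A\subset[D]$, write $\|y\|_A^2=\sum_{\ell\in A}y_\ell^2$. Both problems below range over partitions $\mathbf A=(A_1,\dots,A_K)$ of $[D]$ and over row-stochastic $N\times N$ matrices $W^{(1)},\dots,W^{(K)}$ with zero diagonals.

**Problem 1.** *Given $\alpha\in[1,N-1]$, minimize $\sum_{k}\sum_{i,j}W^{(k)}_{ij}\|y_i-y_j\|^2_{A_k}$, subject to every row of every $W^{(k)}$ having entropy $\log\alpha$.*

**Problem 2.** *Given $\epsilon>0$ and $m\ge1$, minimize*

$$\sum_{k}\sum_{i,j}\Big(W^{(k)}_{ij}\frac{\|y_i-y_j\|^2_{A_k}}{|A_k|/D}+\epsilon\,W^{(k)}_{ij}\log W^{(k)}_{ij}\Big),$$

*subject to $|A_k|\ge m$ for all $k$.*

These are the objectives of Peterfreund et al. The size constraint replaces the $\sqrt\epsilon$ restriction in their theorems.

We always label the groups of a partition so as to minimize $\mathrm{err}=\sum_s\mathrm{err}_s$, where $\mathrm{err}_s=|B_s\setminus A_s|$. *Exact recovery* means $\mathrm{err}=0$. *With high probability* means with probability tending to one.

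## 3 Analysis

### 3.1 The limiting landscape for general $K$

Let $p_{sk}$ be the fraction of block $s$ placed in group $k$, and let $r_k=\sum_s\beta_sp_{sk}$. Up to an $O(\sqrt\epsilon)$ error and terms independent of $p$, the limit found by Peterfreund et al. is

$$\mathcal F(p)=\sum_{k=1}^K\frac{d_0}2\log\frac{\sum_sp_{sk}}{r_k}+\sum_{k,s=1}^K\frac{d_s}2\log\frac{p_{sk}}{r_k}.$$

We first extend their Theorem 2 directly.

**Proposition 1.** *For every $K\ge2$, as $\epsilon\to0$, every minimizer of $\mathcal F$ over row-stochastic matrices with entries at least $\sqrt\epsilon$ is within $O(\sqrt\epsilon)$ of a permutation matrix.*

The scale $\sqrt\epsilon$ is imposed by the constraint. The next results give the actual accuracy of Problem 2.

### 3.2 The empirical minimizer

Consider the regime

$$\epsilon\to0,\qquad N\epsilon^{\delta^*/2}\to\infty,\qquad \max\{D\epsilon^{d_*/2},\log^2D\}\le m\le\tfrac12\min_sD_s.\tag{1}$$

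The condition on $N$ involves the dimension of one true group, rather than the total dimension $d=d_0+\dots+d_K$. The choice $m=\sqrt\epsilon D$ is allowed whenever it exceeds $\log^2D$. With that choice, the feasible set contains the true partition and every partition covered by the earlier analysis.

For a feature $\ell\in B_s$, define

$$t_\ell=\frac{u_\ell^\top\Sigma_su_\ell}{\epsilon},\qquad \tau_{sk}=\frac{\beta_s\delta_k-\beta_k\delta_s}4,\qquad c_k(\ell)=\begin{cases}0,&k=s,\\ (t_\ell-\tau_{sk})/\beta_k,&k\ne s.\end{cases}$$

**Theorem 1.** *Assume (1) and fix $\eta>0$. With high probability, every global minimizer of Problem 2 satisfies*

$$c_k(\ell)\le\min_{j\in[K]}c_j(\ell)+\eta\,(1+|w_\ell|^2)\qquad\text{for all }k\in[K]\text{ and all }\ell\in A_k.$$

Thus a feature leaves its block essentially when $t_\ell$ falls below $\tau_s:=\max_{k\in[K]}\tau_{sk}\ge0$. The cause is the normalization by $|A_k|$. Adding a feature with a very small loading $u_\ell$ lowers a group's score, and the benefit is largest for groups with a large ratio $\delta_k/\beta_k$.

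To count these features, put

$$\lambda_s=D\epsilon^{n_s/2},\qquad \kappa_s=\frac{\beta_s\,(\tau_s/2)^{n_s/2}}{\Gamma(1+n_s/2)\sqrt{\det\Sigma_s}}.$$

The constant $\kappa_s$ is positive exactly when $\delta_s/\beta_s<\max_k\delta_k/\beta_k$.

**Theorem 2.** *Assume (1). For any choice of a global minimizer of Problem 2, the following hold.*

*(a) $\mathrm{err}_s=O_P(\lambda_s)$. Hence $\mathrm{err}/D=O_P(\epsilon^{n_*/2})$, and recovery is exact with high probability if $D\epsilon^{n_*/2}\to0$.*

*(b) If $\lambda_s\to\infty$, then $\mathrm{err}_s/\lambda_s\to\kappa_s$ in probability.*

*(c) If $\lambda_s\to\bar\lambda_s<\infty$ for all $s$, then $\mathrm{err}_1,\dots,\mathrm{err}_K$ converge jointly in law to independent Poisson variables with means $\kappa_s\bar\lambda_s$.*

*(d) If $\kappa_s>0$ for some $s$ with $n_s=n_*$, then recovery is exact with high probability if and only if $D\epsilon^{n_*/2}\to0$.*

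For example, take $K=2$, three unit circles with uniform densities, and $\beta=(2/3,1/3)$. Then $\kappa_1=1/9$ and $\kappa_2=0$. If $D\epsilon\to\lambda$, the probability of exact recovery tends to $e^{-\lambda/9}$. If $D\epsilon\to\infty$, the misassigned fraction is $(1+o_P(1))\,\epsilon/9$.

### 3.3 The size constraint

A very small group can obtain a low score by collecting features with small loadings.

**Proposition 2.** *Let $s\in[K]$ and $\gamma,\gamma'\in[0,1]$ satisfy $\gamma d_s+\gamma'd_0>d_s$. Suppose that*

$$\epsilon\to0,\qquad N\epsilon^{d/2}/\log N\to\infty,\qquad 1\le m=o\big(D\epsilon^{(\gamma n_s+\gamma'n_0)/2}\big).$$

*Then, with high probability, every global minimizer of Problem 2 has $\mathrm{err}\ge\frac12\min_kD_k$.*

Such $\gamma,\gamma'$ exist whenever $d_0\ge1$. Now let $\mathcal M_0$ be a sphere of large dimension, so that $n_0=d_0+1$. Choose $d_s=d_*$, $\gamma=0$, and $\gamma'$ just above $d_*/d_0$. Then $\gamma'n_0/2$ is arbitrarily close to $d_*/2$. The exponent $d_*/2$ in (1) therefore cannot be replaced by a larger exponent depending only on $d_*$.

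### 3.4 The perplexity-constrained problem

**Theorem 3.** *Suppose that $\alpha/N\to0$ and $\max_sd_s<\min_{s\ne s'}(d_s+d_{s'})$, with indices in $[K]$. Then any choice of a global minimizer of Problem 1 satisfies $\mathrm{err}/D\to0$ in probability.*

No size constraint is needed here, and $\alpha$ may be constant. The dimension condition holds for $K=2$, and for every $K$ when $d_1=\dots=d_K$.

## 4 Discussion

Problem 2 is consistent for any number of groups, but its normalization creates a small bias that can prevent exact recovery. The threshold in Theorem 2 is a property of this objective, not an information-theoretic limit. When $\kappa_s=0$, we prove $\mathrm{err}_s=o_P(\lambda_s)$ but do not identify the exact order. As in the earlier analysis, the observations are noiseless and the guarantees concern global minimizers. We do not show that alternating minimization finds them.

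## A Proofs

*Proofs overview.* Appendix A.1 rewrites Problem 2 in terms of latent quadratic forms and proves five auxiliary lemmas.

1. **Lemma 1** controls the loadings of all large sets of features simultaneously.
2. **Lemma 2** is a classical covering inequality, used in the next two lemmas.
3. **Lemma 3** bounds the population score from below.
4. **Lemma 4** transfers these bounds uniformly to the empirical score, including for undersampled groups.
5. **Lemma 5** finds the limit of the score and its gradient near a true block.

Appendix A.2 proves the results of Section 3 in order. Constants $c,C>0$ depend only on the model unless a subscript indicates otherwise, and may change from line to line.

### A.1 Notation and auxiliary lemmas

We regard vectors and matrices on a latent factor as objects on $\mathbb R^n$ by padding with zeros. Let $J_s$ be the projection onto factor $s$. For nonempty $S\subset[K]$, put

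$$\Pi_S=J_0+\sum_{s\in S}J_s,\qquad \delta_S=d_0+\sum_{s\in S}d_s.$$

Write $\Pi_s=\Pi_{\{s\}}$, $\Pi_s^\perp=\mathrm{Id}-\Pi_s$, and $V_s=\operatorname{range}\Pi_s$. For $\ell\in B_s$, let $g_\ell=u_\ell+w_\ell\in V_s$ and $a_\ell=\sqrt{D/D_s}\,g_\ell$. Put $\Lambda=\frac12\log(1/\epsilon)$.

For a symmetric matrix $Q$, let $\mathcal K_Q(x,x')=e^{-(x-x')^\top Q(x-x')}$, and define

$$q_Q(x)=\int\mathcal K_Q(x,x')\,d\mu(x'),\qquad \hat q_i=\frac1{N-1}\sum_{j\ne i}\mathcal K_Q(x_i,x_j),$$

$$\Phi(Q)=-\int\log q_Q\,d\mu,\qquad \hat\Phi(Q)=-\frac1N\sum_i\log\hat q_i.$$

Both $\Phi$ and $\hat\Phi$ are concave and nondecreasing in the semidefinite order $\preceq$. They are $C$-Lipschitz because $\mu$ has bounded support.

The Gibbs variational formula states that, for $h>0$ and $W$ ranging over probability vectors,

$$\min_W\sum_j(W_jb_j+hW_j\log W_j)=-h\log\sum_je^{-b_j/h}.\tag{2}$$

As in Peterfreund et al., it eliminates the graphs from Problem 2. What remains is to minimize

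$$L(\mathbf A)=\sum_k\hat\Phi(Q_{A_k}),\qquad Q_A=\frac1{\epsilon|A|}\sum_{\ell\in A}a_\ell a_\ell^\top .$$

We use the standard volume bounds for compact manifolds. If $\nu$ is the law of a collection of factors of total dimension $\delta$, then $\nu(B(z,\rho))\le C\rho^\delta$ for all $z$ and $\rho$. Also, $\nu(B(z,\rho))\ge c\rho^\delta$ for $z$ in the support and bounded $\rho$.

Let $\varrho_j$ be the distance from $\Pi_kx_1$ to its $j$-th nearest neighbor among the other $\Pi_kx_i$. The lower volume bound and Chernoff's inequality give $\mathbb P(\varrho_j>\rho)\le e^{-cN\rho^{\delta_k}}$ whenever $N\rho^{\delta_k}\ge Cj$. Integrating,

$$\mathbb E\varrho_j^4\le C(j/N)^{4/\delta_k}.\tag{3}$$

**Lemma 1.** *For $I\subset B_s$, let $G_I=|I|^{-1}\sum_{\ell\in I}g_\ell g_\ell^\top$, with eigenvalues $\sigma_i^2$ on $V_s$. Then $G_{B_s}\to\Pi_s$ in probability. Moreover, with high probability:*

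*(a) $D^{-1}\sum_{\ell\in I}|a_\ell|^2\le C\sqrt{|I|/D}$ for all $I\subset[D]$.*

*(b) $\prod_i\min(\sigma_i,1)\ge c|I|/D$ for all $s$ and all $I\subset B_s$ with $|I|\ge(\log^2D)/K$.*

*Proof.* The convergence is the law of large numbers. Part (a) follows from Cauchy–Schwarz and the law of large numbers for $|a_\ell|^4$.

For (b), we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Given $M\ge2$ independent points with law $P$ and a class of sets of VC dimension $v$, with probability at least $1-1/M$ every set $E$ in the class contains at most $2MP(E)+C_v\log M$ of the points.

Let $r=\dim V_s$. Arbitrarily oriented boxes in $V_s$ are intersections of $2r$ half-spaces, so they form a class of finite VC dimension. Let $e_i$ be orthonormal eigenvectors of $G_I$. By Markov's inequality, the box

$$\{g:|\langle g,e_i\rangle|\le\sqrt{2r}\,\sigma_i\text{ for all }i\}$$

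contains at least half of the $g_\ell$ with $\ell\in I$. Its Gaussian measure is at most $C\prod_i\min(\sigma_i,1)$. Hence $|I|/2\le CD\prod_i\min(\sigma_i,1)+C\log D$. The last term is $o(|I|)$, which proves (b). □

For fixed $\zeta>0$, put $S(A)=\{s:|A\cap B_s|\ge\zeta D\}$. For large $D$ and $s\in S(A)$, part (b) gives $G_{A\cap B_s}\succeq c\zeta^2\Pi_s$. Summing over $s\in S(A)$ yields

$$\epsilon Q_A\succeq\frac1D\sum_{\ell\in A}a_\ell a_\ell^\top\succeq c\zeta^3\,\Pi_{S(A)}\qquad\text{whenever }S(A)\ne\emptyset.\tag{4}$$

The next lemma is the Gaussian case of a covering lemma from kernel regression (Devroye and Wagner, 1980; Devroye and Krzyżak, 1989).

**Lemma 2.** *There is a constant $C_0$, depending only on $n$, such that for every nonzero finite measure $\nu$ on $\mathbb R^n$, every $Q\succeq0$ and every $z$,*

$$\int\frac{\mathcal K_Q(x,z)}{\int\mathcal K_Q(x,x')\,d\nu(x')}\,d\nu(x)\le C_0.$$

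*Proof.* After pushing forward by $Q^{1/2}$, we may assume $Q=\mathrm{Id}$. Tile $\mathbb R^n$ by unit cubes $E$. For $x\in E$, the denominator is at least $e^{-n}\nu(E)$. The integral is therefore at most $e^n\sum_E\sup_{x\in E}e^{-|x-z|^2}$, which is bounded uniformly in $z$. □

**Lemma 3.** *(a) For all $h>0$ and nonempty $S\subset[K]$, we have $\Phi(\Pi_S/h)\ge\frac{\delta_S}2\log(1/h)-C$.*

*(b) There is $\theta\in(0,1)$ with the following property. Let $G$ be supported on $V_s$, with eigenvalues $\sigma_i^2\in(0,1]$ there, and put $P=\prod_i\sigma_i$. Then*

$$\Phi(G/\epsilon)\ge\delta_s\Lambda-(1-\theta)\log(1/P)-C.$$

*Proof.* Integrating the upper volume bound gives $q_{\Pi_S/h}\le Ch^{\delta_S/2}$, which is (a).

For (b), let $\nu$ be the law of $\Pi_sx$ on $\mathcal N=\mathcal M_0\times\mathcal M_s$. Write $q=q_{G/\epsilon}$ and $r=\dim V_s$. Use an orthonormal eigenbasis $e_1,\dots,e_r$ with $\sigma_1$ smallest, so that $\sigma_1\le P^{1/r}$.

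Tile $V_s$ by cubes of side $\sqrt\epsilon$ centered at $x+\sqrt\epsilon j$, for $j\in\mathbb Z^r$. Each cube has mass at most $C\epsilon^{\delta_s/2}$, and on it the kernel is at most $\prod_ie^{-\sigma_i^2j_i^2/4}$. Since $\sum_{j\in\mathbb Z}e^{-\sigma^2j^2/4}\le C/\sigma$ for $0<\sigma\le1$,

$$q(x)\le C\epsilon^{\delta_s/2}P^{-1}.\tag{5}$$

We improve this bound on a set of fixed mass. Let $x^*$ maximize $\langle e_1,\cdot\rangle$ on $\mathcal N$. As $\mathcal N$ has no boundary, $e_1$ is normal to it at $x^*$. By compactness, there is $\rho_0>0$, independent of $x^*$, such that projecting $U=\mathcal N\cap B(x^*,\rho_0)$ onto the tangent space at $x^*$ shrinks distances by at most a factor of two. The same then holds for projection onto $e_1^\perp$. Also, $\nu(U)\ge c$.

Consequently, each column of cubes parallel to $e_1$ meets $U$ in a set of diameter at most $C\sqrt\epsilon$, and so of mass at most $C\epsilon^{\delta_s/2}$. Summing over columns gives

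$$q_U(x):=\int_U\mathcal K_{G/\epsilon}(x,x')\,d\nu(x')\le C\epsilon^{\delta_s/2}\prod_{i\ge2}\sigma_i^{-1}\le C\epsilon^{\delta_s/2}P^{-(1-1/r)}.\tag{6}$$

Fubini's theorem and Lemma 2, applied to $\nu|_U$, give

$$\int_U\log(q/q_U)\,d\nu\le\int_U(q/q_U)\,d\nu\le C_0.$$

Using this with (6) on $U$, and (5) outside $U$, we obtain

$$\int\log q\,d\nu\le-\delta_s\Lambda+\big(1-\nu(U)/r\big)\log(1/P)+C.$$

Since $\nu(U)/r$ is bounded below, (b) follows. □

**Lemma 4.** *With high probability, $\hat\Phi(Q)\ge\Phi(Q)-C$ for all $0\preceq Q\preceq N^2\,\mathrm{Id}$.*

*Proof.* Fix $Q$. Write $\hat q_i/q_Q(x_i)=R_i^-+R_i^+$, where $R_i^-$ collects the terms with $j<i$ and $R_i^+$ those with $j>i$. Lemma 2 gives $\mathbb E[R_i^-\mid x_1,\dots,x_{i-1}]\le C_0$. By successive conditioning,

$$\mathbb E\prod_i(1+R_i^-)\le(1+C_0)^N.$$

Reversing the order of the samples gives the same bound for $R^+$. Note that $R_i^-+R_i^+\le(1+R_i^-)(1+R_i^+)$. By Markov's inequality, outside an event of probability $2e^{-N}$,

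$$\frac1N\sum_i\log\frac{\hat q_i}{q_Q(x_i)}\le2+2\log(1+C_0).$$

On the support of $\mu$, we have $1\ge q_Q(x)\ge e^{-1}\mu(B(x,1/N))\ge cN^{-d}$. Hoeffding's inequality therefore gives $-N^{-1}\sum_i\log q_Q(x_i)\ge\Phi(Q)-1$, outside an event of probability $e^{-cN/\log^2N}$.

The stated set of matrices has a $1$-net with at most $(CN^2)^{n^2}$ points. A union bound over this net and the Lipschitz property finish the proof. □

To examine the score near block $k$, define

$$R_k=\epsilon^{-1/2}\Pi_k+\Pi_k^\perp,\qquad \hat\Psi_k(H)=\hat\Phi(R_kHR_k)-\delta_k\Lambda,\qquad H_k^*=\Pi_k/\beta_k.$$

Let $\mathcal U_k$ be the open convex set of symmetric matrices whose quadratic form is positive definite on $V_k$. Let $T_s$ be the expected orthogonal projection onto the tangent space of $\mathcal M_s$ at $x^{(s)}$, so that $\operatorname{tr}T_s=d_s$.

**Lemma 5.** *Suppose $\epsilon\to0$ and $N\epsilon^{\delta_k/2}\to\infty$. There is a $C^1$ function $\Psi_k$ on $\mathcal U_k$ such that $\hat\Psi_k\to\Psi_k$ and $\nabla\hat\Psi_k\to\nabla\Psi_k$ uniformly on compact sets, in probability. Its gradient at $H_k^*$ is*

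$$\Gamma_k=\frac{\beta_k}2(T_0+T_k)+2\sum_{s\in[K]\setminus\{k\}}\Sigma_s.\tag{7}$$

*For $h>0$ and $F\succeq0$ supported on $V_k^\perp$,*

$$\Psi_k(hH_k^*+F)=\Psi_k(H_k^*)+\frac{\delta_k}2\log h+\Phi(F).\tag{8}$$

*Proof.* Write $X=\Pi_kx$, $Z=\Pi_k^\perp x$, $\delta=\delta_k$ and $f=f_0f_k$. Let $\mathcal T_X$ be the tangent space of $\mathcal M_0\times\mathcal M_k$ at $X$, and let $Z'$ be an independent copy of $Z$. Define

$$\psi_H(x)=f(X)\int_{\mathcal T_X}\mathbb E_{Z'}\,e^{-(v+Z'-Z)^\top H(v+Z'-Z)}\,dv,\qquad \Psi_k(H)=-\mathbb E\log\psi_H(x).$$

In this proof, constants may depend on $H$, locally uniformly in $\mathcal U_k$. For $v\in V_k$, boundedness of $Z$ places the quadratic form in the exponent between $c|v|^2-C$ and $C|v|^2+C$. We may therefore differentiate under the integrals, and $\Psi_k$ is $C^1$.

At $hH_k^*+F$ the integral factorizes, which gives (8). The gradient is the mean of $(v+Z'-Z)(v+Z'-Z)^\top$ under the normalized integrand, averaged over $x$. At $H_k^*$, the vector $v$ is a centered Gaussian on $\mathcal T_X$, with variance $\beta_k/2$ in each direction, and is independent of $Z'$. This gives (7).

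Now fix $H\in\mathcal U_k$ and put $Q=R_kHR_k$. The same quadratic bounds give

$$ce^{-C|X-X'|^2/\epsilon}\le\mathcal K_Q(x,x')\le Ce^{-c|X-X'|^2/\epsilon}.\tag{9}$$

Thus $c\le\epsilon^{-\delta/2}q_Q(x)\le C$ on the support of $\mu$.

Near $X$, write the manifold as a graph over $\mathcal T_X$, so that $X'=X+\sqrt\epsilon v+O(\epsilon|v|^2)$ and $|X'-X|\ge\sqrt\epsilon|v|$. The rest of the manifold contributes $O(e^{-c/\epsilon})$ to $q_Q(x)$. Dominated convergence gives $\epsilon^{-\delta/2}q_Q(x)\to\psi_H(x)$. By bounded convergence and Chebyshev's inequality,

$$-\frac1N\sum_i\log q_Q(x_i)-\delta\Lambda\to\Psi_k(H)\quad\text{in probability}.$$

Let $\bar N=N\epsilon^{\delta/2}$ and $\chi=\hat q_1/q_Q(x_1)$. Since the kernel is bounded, $\mathbb E(\chi-1)^2\le C/\bar N$. On $\{\chi\ge1/2\}$, we have $|\log\chi|\le2|\chi-1|$. The complementary event has probability at most $C/\bar N$. On that event, keeping only the nearest neighbor in $\hat q_1$ and using (9) gives

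$$|\log\chi|\le C+\log\bar N+C\varrho_1^2/\epsilon.$$

By (3), $\mathbb E\varrho_1^4\le C\epsilon^2$. Cauchy–Schwarz now yields $\mathbb E|\log\chi|\le C(1+\log\bar N)/\sqrt{\bar N}\to0$. Hence $\hat\Psi_k(H)\to\Psi_k(H)$ in probability.

Finally, we use Rockafellar (1970, Theorems 10.8 and 25.7). If differentiable concave functions on an open convex set converge on a dense subset to a differentiable function, then the functions and their gradients converge uniformly on compact subsets. Every subsequence has a further subsequence along which our pointwise convergence holds almost surely on a countable dense set. This proves the lemma. The passage to random functions is the standard convexity argument; see Pollard (1991). □

### A.2 Proofs of Section 3

*Proof of Proposition 1.* Let $k(s)$ index a largest entry of row $s$, so that $p_{s,k(s)}\ge1/K$. Put $d_+=\sum_{s\ge1}d_s$. The first sum in $\mathcal F$ is uniformly bounded. Therefore

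$$2\mathcal F(p)=(K-1)d_+\log\sqrt\epsilon+\sum_s\sum_{k\ne k(s)}d_s\log\frac{p_{sk}}{\sqrt\epsilon}+d_+\sum_k\log\frac1{r_k}+O(1).$$

Every term in the two sums is nonnegative. Both sums are $O(1)$ at the matrix whose off-diagonal entries equal $\sqrt\epsilon$. At a minimizer we thus have $p_{sk}\le C\sqrt\epsilon$ for $k\ne k(s)$, and $r_k\ge c$ for all $k$. For small $\epsilon$, these bounds force $s\mapsto k(s)$ to be onto, so it is a permutation. □

*Proof of Theorem 1.* By the subsequence criterion for convergence in probability, we may assume that the convergences in Lemmas 1 and 5 hold almost surely. We may also assume that the events in Lemmas 1 and 4 hold eventually, almost surely. Fix such an outcome and an arbitrary sequence of minimizers. Note that (1) gives $1/\epsilon=o(N^2)$.

The true partition $\mathbf B$ is feasible, and $R_k^{-1}Q_{B_k}R_k^{-1}\to H_k^*$. Hence

$$L(\mathbf A)\le L(\mathbf B)=\sum_k\big(\delta_k\Lambda+\Psi_k(H_k^*)\big)+o(1).\tag{10}$$

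**Step 1: the error is $o(D)$.** Fix $0<\zeta<\min_s\beta_s/(2K)$ and put $S_k=S(A_k)$. Every $s\in[K]$ belongs to at least one $S_k$.

If $S_k\ne\emptyset$, then (4), monotonicity, and Lemmas 3(a) and 4 give

$$\hat\Phi(Q_{A_k})\ge\delta_{S_k}\Lambda-C_\zeta.\tag{11}$$

If $S_k=\emptyset$, choose $s$ such that $I=A_k\cap B_s$ has $|I|\ge|A_k|/K\ge m/K$. Then $Q_{A_k}\succeq G_I/(K\epsilon)\succeq G/\epsilon$, where $G$ has the eigenvectors of $G_I$ and eigenvalues $\min(\sigma_i^2,1)/K$. By Lemma 1(b) and (1), the product $P$ associated with $G$ is at least $c\epsilon^{d_*/2}$. Lemmas 3(b) and 4 give

$$\hat\Phi(Q_{A_k})\ge\big(\delta_s-(1-\theta)d_*\big)\Lambda-C\ge(d_0+\theta)\Lambda-C.$$

Summing over $k$ and comparing with (10), we get

$$\Big(\sum_{s=1}^Kd_s\big(\#\{k:s\in S_k\}-1\big)+\theta\,\#\{k:S_k=\emptyset\}\Big)\Lambda\le C_\zeta.$$

Since $\Lambda\to\infty$, eventually each $s$ lies in exactly one $S_k$ and no $S_k$ is empty. The $S_k$ are then distinct singletons, so $\mathrm{err}\le K^2\zeta D$. As $\zeta$ is arbitrary, $\mathrm{err}=o(D)$ and $|A_k|/D\to\beta_k$.

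**Step 2: the rescaled matrices converge.** Put $\xi_{\ell k}=\Pi_ka_\ell+\epsilon^{-1/2}\Pi_k^\perp a_\ell$ and

$$H_k=R_k^{-1}Q_{A_k}R_k^{-1}=\frac1{|A_k|}\sum_{\ell\in A_k}\xi_{\ell k}\xi_{\ell k}^\top=O_k+E_k.$$

Here $O_k$ collects the terms with $\ell\in B_k$, and $E_k\succeq0$ collects the rest. The matrix $O_k$ is supported on $V_k$. Step 1 and Lemma 1 give $O_k\to H_k^*$ and $\Pi_kE_k\Pi_k\to0$.

Let $F_k=\Pi_k^\perp E_k\Pi_k^\perp$ and $F_k'=F_k/(2\max\{1,\|F_k\|\})$. The inequality $(a+b)^2\ge b^2/2-a^2$ gives $E_k\succeq F_k/2-\Pi_kE_k\Pi_k$. Consequently,

$$H_k\succeq(1-o(1))H_k^*+F_k'.$$

The matrices on the right eventually lie in a compact subset of $\mathcal U_k$. By monotonicity, Lemma 5 and (8),

$$\hat\Psi_k(H_k)\ge\Psi_k(H_k^*)+\Phi(F_k')-o(1).$$

Comparison with (10) shows that $\sum_k\Phi(F_k')\le o(1)$. The continuous function $\Phi$ vanishes at zero. It is positive at every nonzero positive semidefinite matrix, because $\operatorname{Cov}(x)$ is nonsingular. Since the $F_k'$ are bounded, $F_k'\to0$, and hence $F_k\to0$.

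Both diagonal blocks of $E_k\succeq0$ now tend to zero, so $E_k\to0$. We conclude that

$$H_k\to H_k^*,\qquad \hat\Gamma_k:=\nabla\hat\Psi_k(H_k)\to\Gamma_k,\qquad \langle\hat\Gamma_k,H_k\rangle\to\delta_k/2.\tag{12}$$

**Step 3: moving one feature.** We test optimality by a single reassignment, as in Hartigan's method for $k$-means (Hartigan, 1975). Move $\ell\in A_k\cap B_s$ to a group $j\ne k$. The new partition is feasible, because $|A_k|/D_k\to1$ and $m\le D_k/2$. The matrices $H_k$ and $H_j$ change by

$$-\frac{\xi_{\ell k}\xi_{\ell k}^\top-H_k}{|A_k|-1}\qquad\text{and}\qquad\frac{\xi_{\ell j}\xi_{\ell j}^\top-H_j}{|A_j|+1}.$$

The change in $L$ is nonnegative. By concavity, it is at most its linearization at the current matrices. Thus

$$\frac{\xi_{\ell k}^\top\hat\Gamma_k\xi_{\ell k}-\langle\hat\Gamma_k,H_k\rangle}{|A_k|-1}\le\frac{\xi_{\ell j}^\top\hat\Gamma_j\xi_{\ell j}-\langle\hat\Gamma_j,H_j\rangle}{|A_j|+1}.\tag{13}$$

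Put $z=u_\ell/\sqrt\epsilon$, $w=w_\ell$ and $M=1+|w|^2+|z|^2$. Then $\xi_{\ell i}=\sqrt{D/D_s}\,(w+z)$ for $i\ne s$, while $\xi_{\ell s}=\sqrt{D/D_s}\,(w+\sqrt\epsilon z)$. By (7), for every $i\in[K]$,

$$\frac{\xi_{\ell i}^\top\Gamma_i\xi_{\ell i}-\delta_i/2}{\beta_i}=\frac{w^\top T_0w-\delta_s}{2\beta_s}+\frac2{\beta_s}c_i(\ell)+o(1)M.$$

Here and below, $o(1)$ is uniform in $\ell$. The first term on the right does not depend on $i$. Multiplying (13) by $D$ and using (12) therefore gives

$$c_k(\ell)\le c_j(\ell)+o(1)M\qquad\text{for all }j.\tag{14}$$

It remains to remove $|z|^2$ from the error term. For $i\ne s$ we have $c_i(\ell)\ge c|z|^2-C$.

- If $k\ne s$, then (14) with $j=s$ gives $|z|^2\le C(1+|w|^2)$. The error in (14) is thus $o(1)(1+|w|^2)$.
- If $k=s$, then either all $c_j(\ell)\ge0=c_s(\ell)$ and the claim is immediate, or $|z|^2\le C$ and the same error bound applies. □

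*Proof of Theorem 2.* Fix $\eta>0$ and define

$$Y_s^-=\#\{\ell\in B_s:t_\ell<\tau_s-\eta(1+|w_\ell|^2)\},\qquad Y_s^+=\#\{\ell\in B_s:t_\ell\le\tau_s+\eta(1+|w_\ell|^2)\}.$$

Work on the event of Theorem 1, and recall that $\beta_k\le1$. A feature of $B_s$ assigned to $k\ne s$ has $c_k(\ell)\le\eta(1+|w_\ell|^2)$, so it is counted by $Y_s^+$. If a feature is counted by $Y_s^-$, then $\tau_s>0$ and $c_k(\ell)<-\eta(1+|w_\ell|^2)$ for some $k\ne s$. Such a feature cannot belong to $A_s$. Hence

$$Y_s^-\le\mathrm{err}_s\le Y_s^+.$$

The count $Y_s=\#\{\ell\in B_s:t_\ell\le\tau_s\}$ lies between the same bounds.

For $\tau\ge0$, the event $t_\ell\le\tau$ places $u_\ell$ in a shrinking ellipsoid centered at the origin, where the Gaussian density is largest. Thus $\epsilon^{-n_s/2}\mathbb P(t_\ell\le\tau)$ is bounded by, and converges to, $v_s\tau^{n_s/2}$, where

$$v_s=\frac{2^{-n_s/2}}{\Gamma(1+n_s/2)\sqrt{\det\Sigma_s}}.$$

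In particular, $\mathbb EY_s/\lambda_s\to\kappa_s$. Conditioning on $w_\ell$ and using dominated convergence,

$$\mathbb EY_s^\pm/\lambda_s\to\beta_sv_s\,\mathbb E\big(\tau_s\pm\eta(1+|w_\ell|^2)\big)_+^{n_s/2}.$$

Both limits tend to $\kappa_s$ as $\eta\to0$. Applying Markov's inequality to $Y_s^+-Y_s^-$ and then letting $\eta\to0$ gives

$$\mathrm{err}_s-Y_s=o_P(\lambda_s).$$

The $Y_s$ are independent binomial variables whose success probabilities tend to zero. Markov's inequality gives (a), and Chebyshev's inequality gives (b). If $\lambda_s$ is bounded, the integers $\mathrm{err}_s$ and $Y_s$ agree with high probability. The Poisson limit of the binomial law then gives (c).

Sufficiency in (d) is part of (a). For necessity, pass to a subsequence along which $D\epsilon^{n_*/2}$ has a limit in $(0,\infty]$. By (b) or (c), the probability of exact recovery then has a limit smaller than one. □

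*Proof of Proposition 2.* Let

$$I=\{\ell\in B_s:|u_\ell|\le\epsilon^{\gamma/2},\ |w_\ell|\le\epsilon^{\gamma'/2}\}.$$

Its size is binomial, with mean of order $D\epsilon^{(\gamma n_s+\gamma'n_0)/2}\to\infty$. Thus $m\le|I|\le D_s/2$ with high probability. Choose $s'\ne s$. Replacing $B_s$ and $B_{s'}$ by $I$ and $I'=(B_s\setminus I)\cup B_{s'}$ gives a feasible partition $\mathbf A'$. By the definition of $I$ and Lemma 1,

$$Q_I\preceq C(\epsilon^{\gamma-1}J_s+\epsilon^{\gamma'-1}J_0),\qquad Q_{I'}\preceq C\Pi_{\{s,s'\}}/\epsilon,\qquad Q_{B_k}\preceq C\Pi_k/\epsilon.$$

Consider a deterministic matrix $Q=C\sum_{j=0}^K\epsilon^{-b_j}J_j$ with $b_j\in[0,1]$. On the support of $\mu$, the lower volume bounds give $q_Q\ge c\epsilon^{\sum_jb_jd_j/2}\ge c\epsilon^{d/2}$. By Chernoff's inequality, $\hat q_i\ge q_Q(x_i)/2$ for all $i$, except with probability at most $Ne^{-cN\epsilon^{d/2}}\to0$. Hence $\hat\Phi(Q)\le\Lambda\sum_jb_jd_j+C$.

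Applying this to the matrix bounds above yields

$$L(\mathbf A')\le\Big(\sum_k\delta_k+d_s-\gamma d_s-\gamma'd_0\Big)\Lambda+C.$$

On the other hand, any partition with $\mathrm{err}<\frac12\min_kD_k$ has $|A_k\cap B_k|\ge D_k/2$ for all $k$. Bound (11), which does not use the size constraint, gives $L(\mathbf A)\ge\Lambda\sum_k\delta_k-C$. Since $\gamma d_s+\gamma'd_0>d_s$ and $\Lambda\to\infty$, such a partition is not a minimizer. □

*Proof of Theorem 3.* Divide the objective by $N$. For the true partition, support row $i$ of $W^{(k)}$ on the $\lceil\alpha\rceil$ nearest neighbors of $\Pi_kx_i$. By continuity, some probability vector with this support constraint has entropy exactly $\log\alpha$. Lemma 1 and (3) then show that the optimal value is

$$O_P\big((\alpha/N)^{2/\delta^*}\big).\tag{15}$$

Fix $0<\zeta<\min_s\beta_s/(2K)$, and work on the events of Lemmas 1 and 4. Suppose that $S=S(A_k)$ has at least two elements for some $k$. The dimension condition gives $\delta_S>\delta^*$. By (4),

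$$\|y_i-y_j\|_{A_k}^2\ge c_\zeta|\Pi_S(x_i-x_j)|^2.$$

For any feasible $W^{(k)}$ and any $h\ge N^{-2}$, formula (2) and Lemmas 3(a) and 4 give

$$\frac1N\sum_{i,j}W^{(k)}_{ij}|\Pi_S(x_i-x_j)|^2\ge h\Big(\hat\Phi(\Pi_S/h)-\log\frac N\alpha\Big)\ge h\Big(\frac{\delta_S}2\log\frac1h-C-\log\frac N\alpha\Big).$$

Take $h=c_1(\alpha/N)^{2/\delta_S}$, with $c_1$ small enough that the last bracket is at least one. Since $\delta_S\ge2$, we have $h\ge N^{-2}$ for large $N$. The objective is then at least $c_\zeta c_1(\alpha/N)^{2/\delta_S}$. As $\alpha/N\to0$, this exceeds the optimal value in (15) with high probability.

Therefore, with high probability, every minimizer has $|S(A_k)|\le1$ for all $k$. These $K$ sets cover $[K]$, so they are distinct singletons and $\mathrm{err}\le K^2\zeta D$. Since $\zeta$ is arbitrary, the theorem follows. □
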